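\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\barp}{\bar{\mathbb{P}}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Ln}[1]{\|#1\|_{L^2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

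\begin{document}

\title{Minimax Kalman filtering over the full bicausal Wasserstein ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the distributionally robust filtering problem over an entire bicausal Wasserstein ball, for any finite horizon. Earlier results require the alternative models to keep the conditional means of the reference model; we impose no structure on them. For every Gaussian reference and every positive definite quadratic cost, minimax duality holds, and an affine filter obtained from a linear semi-definite program is optimal among all measurable filters. For a state-space reference with the Euclidean cost, the saddle point is unique, the filter is a Kalman recursion, and its gains come from a program whose size is linear in the horizon. With correlated noise, a least favorable law may not exist, and Gaussian laws can miss the minimax value by an arbitrarily large factor. Dropping bicausality at most doubles the value, and the constant two is sharp.
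\\[2ex]
\noindent\textbf{Keywords}: Bicausal optimal transport, robust Kalman filtering, minimax duality, semi-definite programming.
\end{abstract}

\section{Introduction}
The Kalman filter gives the best mean square estimate of a hidden state when the underlying linear Gaussian model is exact. Since models are rarely exact, many robust versions have been proposed. They include $H^\infty$ filters \cite{hassibi} and minimax filters over Kullback-Leibler balls \cite{levy} or Wasserstein balls \cite{sha,nguyen,lotidis,kargin}. In the optimal transport (OT) approach, an adversary moves the reference law at a bounded expected cost, and the filter minimizes the worst resulting error.

Over several time steps, a classical transport plan lets the adversary use noise that has not yet occurred. Bicausal optimal transport (BCOT) \cite{lassalle,backhoff} rules this out. Han \cite{han} brought BCOT to Kalman filtering. His main result \cite[Theorem 3.1]{han} concerns two consecutive time points and linear Gaussian alternatives that share the mean and the system matrices of the reference model. It gives an affine robust estimator through a nonlinear semi-definite program (SDP). The strongest later result known to us is due to Acciaio, Hou, and Kolleck \cite{ahk}. They treat an arbitrary horizon and a nondegenerate Gaussian reference for the noise, and they obtain a saddle point with an affine filter and a Gaussian law. Their alternatives may be non-Gaussian, but must keep the reference conditional means and have deterministic conditional covariances. Thus both works exclude a biased sensor, an error in the system matrices, or a nonlinear drift, however small its transport cost.

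These restrictions matter for the proofs. The usual argument replaces each alternative by the Gaussian law with the same first two moments, which stays in a classical Wasserstein ball by Gelbrich's inequality \cite{gelbrich}. Gunasingam and Wong \cite{gw} showed that this inequality fails for BCOT. They recovered it under a martingale difference condition, which amounts to affine conditional means \cite[Lemma 3.7]{ahk}.

This paper treats the whole bicausal ball. Theorem \ref{thm:minimax} proves minimax duality and the optimality of an affine filter for every Gaussian reference, possibly degenerate or non-Markov, and every positive definite quadratic cost. For a nondegenerate signal in white noise and the Euclidean cost, it also gives a unique saddle point. Theorem \ref{thm:kalman} specializes to the model and the cost of \cite{han}. Although the adversary may use the entire history and shares one budget across all times, the minimax filter stores only its current estimate. It is the Kalman recursion with different gains, and these gains solve an SDP of size linear in the horizon.

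Theorem \ref{thm:minimax} cannot be proved by finding a worst Gaussian law in the ball. In a scalar example with three measurements, all laws with affine conditional means fall short of the minimax value by an arbitrarily large factor. In another example, no least favorable law exists. We also quantify the difference between OT and BCOT, which was studied numerically in \cite{han,ahk}: the ratio of the two minimax values is at most two, and this bound is sharp.

Our proofs use several earlier ideas. Bounding the value from above by affine filters and from below by Gaussian laws follows \cite{sha,nguyen,han}. Our Gaussian laws, however, may lie outside the ball. To return to the ball, we store information in the low-order digits of a process, a device used in \cite[Lemma 3.1]{bartl} to approximate causal plans by bicausal ones; see also \cite{jiang}. We apply it to an unobserved coordinate only, which makes the approximation uniform over all measurable filters. The uniqueness proof starts from the optimality conditions for trust-region problems \cite{more}. Finally, white noise combined with a causal disturbance of bounded power is a classical model in mixed $H^2/H^\infty$ theory, where observer-based linear solutions are known \cite{doyle,khargonekar}.

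Section \ref{sec:form} formulates the problem. Section \ref{sec:convex} states the two main theorems and the resulting algorithm. Section \ref{sec:example} contains the examples, all of which are analytic. Appendix \ref{sec:proofs} collects the proofs.

Throughout, $\bS^k$ is the space of symmetric $k\times k$ matrices, ordered by $\succeq$, and $I_k$ is the identity. The pseudoinverse of $K$ is $K^+$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Ln{u}=(\E\|u\|^2)^{1/2}$ for a random vector $u$. Second moment matrices are not centered.

\section{Problem formulation}\label{sec:form}
\subsection{Kalman filter}
Fix integers $n,m,T\ge1$. A path is a vector $z=(z_0,\dots,z_T)\in\R^d$, where $z_0=x_0$, $z_t=(x_t,y_t)$ for $t\geq 1$, and $d=n+T(n+m)$. The states $x_t\in\R^n$ are hidden and the measurements $y_t\in\R^m$ are observed. The reference model is a Gaussian law $\p$ on $\R^d$. The main example is
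\begin{align}
x_t&=A_tx_{t-1}+w_t,\quad w_t\sim N(0,Q_t),\label{state}\\
y_t&=C_tx_t+v_t,\quad v_t\sim N(0,R_t),\label{measure}
\end{align}
where $x_0\sim N(\hat x_0,\Sigma_0)$ and all $w_t,v_t$ are independent, and $\Sigma_0,Q_t,R_t\succ0$.

Any Gaussian reference can be written in terms of its normalized innovations as
\[
z=\mu+L\xi,\qquad \xi=(\xi_0,\dots,\xi_T)\sim N(0,I_r).
\]
Here $L$ is block lower triangular with injective diagonal blocks, so $z_{0:t}$ and $\xi_{0:t}$ determine each other. Some blocks $\xi_t$ may be empty when $\p$ is degenerate.

A filter is a sequence $f=(f_1,\dots,f_T)$ of Borel maps $f_t:\R^{mt}\to\R^n$. Let $\cL$ be the set of all filters. If the path $\bar z$ has law $\barp$, the risk of $f$ and the minimum mean square error (MMSE) are
\[
J(f,\barp):=\sum_{t=1}^T\E_{\barp}\|\bar x_t-f_t(\bar y_{1:t})\|^2,\qquad \mmse(\barp):=\inf_{f\in\cL}J(f,\barp).
\]
The letter $G$ always denotes a block lower triangular matrix in $\R^{nT\times mT}$. With $\mu_x$ and $\mu_y$ the reference means of $x_{1:T}$ and $y_{1:T}$, define the affine filter $f^G$ and the matrix $E_G\in\R^{nT\times d}$ by
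\[
f^G(\bar y_{1:T}):=\mu_x+G(\bar y_{1:T}-\mu_y),\qquad E_Gz:=x_{1:T}-Gy_{1:T}.
\]
The error of $f^G$ on the path $\bar z$ is $E_G(\bar z-\mu)$. Under any Gaussian law with mean $\mu$, the MMSE is attained by a filter of this form.

\subsection{Distributionally robust framework}
Fix a radius $\varepsilon>0$ and a cost $c(z,\bar z)=(\bar z-z)^\top H(\bar z-z)$ with $H\succ0$. Writing $\Pi(\p,\barp)$ for the set of couplings, the classical transport cost and ball are
\[
\cW(\p,\barp):=\inf_{\pi\in\Pi(\p,\barp)}\int c\,d\pi,\qquad \cV_\varepsilon:=\{\barp:\cW(\p,\barp)\le\varepsilon\}.
\]
The corresponding minimax value is $V_{ot}:=\inf_{f\in\cL}\sup_{\barp\in\cV_\varepsilon}J(f,\barp)$.

The choice $H=I_d$ is the cost of \cite{han}. One can also transport the noises instead of the paths, as in \cite{kargin,ahk}. The map from $z$ to $(x_0,w_1,v_1,\dots,w_T,v_T)$ defined by \eqref{state}-\eqref{measure} is linear, invertible, and block lower triangular. Hence the Euclidean cost on the noises corresponds to another choice of $H$, both here and in the bicausal problem below.

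\subsection{Bicausal optimal transport}
A coupling $\pi$ is \emph{causal} if, for every $t$, the vectors $\bar z_{0:t}$ and $z$ are conditionally independent given $z_{0:t}$. It is \emph{bicausal} if, in addition, $z_{0:t}$ and $\bar z$ are conditionally independent given $\bar z_{0:t}$. With $\Pi_{bc}(\p,\barp)$ the set of bicausal couplings, let
\[
\cW_{bc}(\p,\barp):=\inf_{\pi\in\Pi_{bc}(\p,\barp)}\int c\,d\pi,\qquad \cB_\varepsilon:=\{\barp:\cW_{bc}(\p,\barp)\le\varepsilon\}.
\]
This infimum is attained. Indeed, causality means that $\int\varphi(\bar z_{0:t})\big(\psi(z)-\E_\p[\psi\,|\,z_{0:t}]\big)d\pi=0$ for all bounded Borel $\varphi,\psi$. Since the marginals are fixed, both factors can be approximated in $L^2(\pi)$ by bounded continuous functions, uniformly in $\pi$. So $\Pi_{bc}$ is weakly closed in the compact set $\Pi$.

The problem studied in this paper is
\begin{equation}\label{eq:minimax}
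V_{bc}:=\inf_{f\in\cL}\sup_{\barp\in\cB_\varepsilon}J(f,\barp).
\end{equation}
A filter is \emph{minimax} if it attains the infimum. A law $\barp\in\cB_\varepsilon$ is \emph{least favorable} if $\mmse(\barp)=V_{bc}$. The problem in \cite{han} is the case $T=1$, $H=I_d$, with $\barp$ restricted to models \eqref{state}-\eqref{measure} in which only $\Sigma_0$, $Q_1$, and $R_1$ change.

A causal perturbation of $z$ with small cost need not have its law in $\cB_\varepsilon$. The next lemma shows that it still gives a lower bound.

\begin{lemma}\label{lem:hide}
Let $\zeta$ be a random vector independent of $z\sim\p$. Suppose each $\tilde z_t$ is a Borel function of $(\zeta,z_{0:t})$ and $\E\,c(z,\tilde z)<\varepsilon$. Then the law $\tilde\p$ of $\tilde z$ satisfies
\[
\mmse(\tilde\p)\le\sup_{\barp\in\cB_\varepsilon}\mmse(\barp).
\]
\end{lemma}

\section{Convex reformulation}\label{sec:convex}
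\subsection{Minimax theorem}
Both players in \eqref{eq:minimax} choose from infinite-dimensional sets. Theorem \ref{thm:minimax} reduces the problem to one linear matrix inequality.

\begin{theorem}\label{thm:minimax}
Let $\p$ be any Gaussian law on $\R^d$, and let $H\succ0$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{eq:duality}
V_{bc}=\min_G\sup_{\barp\in\cB_\varepsilon}J(f^G,\barp)=\sup_{\barp\in\cB_\varepsilon}\inf_{f\in\cL}J(f,\barp).
\end{equation}
This number is the optimal value of
\begin{equation}\label{eq:sdp}
\min_{G,\lambda,\Lambda,\Omega}\ \lambda\varepsilon+\tr[\Lambda]\quad\text{s.t.}\quad
\begin{pmatrix}
\Lambda&\Omega^\top&L^\top E_G^\top\\
\Omega&\lambda H&E_G^\top\\
E_GL&E_G&I_{nT}
\end{pmatrix}\succeq0,
\end{equation}
where $\lambda\in\R$, $\Lambda\in\bS^r$, and $\Omega\in\R^{d\times r}$ is strictly block upper triangular. The minimum is attained, and $f^G$ is minimax for every optimal $G$.
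\item[(ii)] Suppose also that $H=I_d$, that $\p$ is nondegenerate, and that \eqref{measure} holds with $x_{0:T},v_1,\dots,v_T$ independent. Then there is exactly one least favorable law $\barp_*$, and it is a nondegenerate Gaussian law. The minimax filter is unique up to Lebesgue null sets and is the conditional mean under $\barp_*$.
\end{enumerate}
\end{theorem}

The state in part (ii) need not be Markov. The independence assumption cannot be dropped, as Section \ref{sec:corr} shows.

\subsection{Optimization in state-space form}
The filter from \eqref{eq:sdp} uses all past measurements, and the number of variables is quadratic in $T$. For the model \eqref{state}-\eqref{measure}, both can be reduced.

For $t=1,\dots,T$, take as variables $\Sigma_t\in\bS^n$, $X_t\in\R^{m\times n}$, $Y_t\in\R^{m\times m}$, and $B_t\in\bS^m$. The matrix $\Sigma_0$ remains the given initial covariance. Define the affine expressions
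\begin{gather*}
P_t:=A_t\Sigma_{t-1}A_t^\top+Q_t,\qquad
\Theta_t:=\begin{pmatrix}P_t&0&X_t^\top\\0&R_t&Y_t^\top\\X_t&Y_t&B_t\end{pmatrix},\\
M_t:=C_tP_t+X_t,\qquad K_t:=(C_t,\,I_m,\,I_m)\,\Theta_t\,(C_t,\,I_m,\,I_m)^\top,\\
s:=\sum_{t=1}^T\tr[\Sigma_t],\qquad \alpha:=\varepsilon-\sum_{t=1}^T\tr[B_t].
\end{gather*}
Here $\Theta_t$ represents the second moments of the prediction error, the measurement noise, and the perturbation of the measurement. The number $\alpha$ is the budget left for perturbing the states.

\begin{theorem}\label{thm:kalman}
Let $\p$ be given by \eqref{state}-\eqref{measure} and let $H=I_d$. Then $V_{bc}$ is the optimal value of
\begin{equation}\label{eq:chain}
\begin{aligned}
&\max\ F:=(\sqrt s+\sqrt\alpha)^2\\
&\ \text{s.t.}\quad\alpha\ge0,\quad\Sigma_t\succeq0,\quad\Theta_t\succeq0,\quad
\Psi_t:=\begin{pmatrix}P_t-\Sigma_t&M_t^\top\\M_t&K_t\end{pmatrix}\succeq0,\quad t=1,\dots,T.
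\end{aligned}
\end{equation}
The maximum is attained. Every optimizer satisfies $K_t\succ0$, $\Sigma_t\succ0$, and $\kappa:=\sqrt{\alpha/s}>0$. In terms of any optimizer, the minimax filter is
\begin{equation}\label{eq:filter}
\hat x_t=A_t\hat x_{t-1}+M_t^\top K_t^{-1}(\bar y_t-C_tA_t\hat x_{t-1}),
\end{equation}
and the least favorable law is the law of the path given by $\bar x_0=x_0$ and
\begin{equation}\label{eq:worst}
\bar y_t=y_t+X_tP_t^{-1}(x_t-A_t\hat x_{t-1})+Y_tR_t^{-1}v_t,\qquad
\bar x_t=x_t+\kappa(x_t-\hat x_t).
\end{equation}
\end{theorem}

The least favorable law does more than inflate covariances. From \eqref{eq:filter}-\eqref{eq:worst} and the identity $\Sigma_1=P_1-M_1^\top K_1^{-1}M_1$ proved below,
\[
\E[\bar x_1\,|\,\bar x_0]=A_1\bar x_0+\kappa\Sigma_1P_1^{-1}A_1(\bar x_0-\hat x_0).
\]
So if $A_1\ne0$, this law does not keep the reference conditional means. The program in \cite[Theorem 3.1]{han} attains its maximum at a law that does keep them. By uniqueness, its value is then strictly smaller than the value of \eqref{eq:minimax} with $T=1$. The restricted problems of \cite{han,ahk} remain appropriate when the conditional means are known.

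For $T=1$, every coupling with $\bar x_0=x_0$ is bicausal, and Theorem \ref{thm:kalman} is essentially the static result of \cite{sha}. Its new content is the case $T\ge2$. It may be contrasted with the classical ball on the noises, for which the optimal infinite-horizon filter lacks a finite-dimensional realization \cite{kargin}.

Problem \eqref{eq:chain} becomes a linear SDP if we maximize $s+\alpha+2\rho$ subject to $\big(\begin{smallmatrix}s&\rho\\\rho&\alpha\end{smallmatrix}\big)\succeq0$. The other $3T$ matrix inequalities have order at most $n+2m$ and link only consecutive times. For fixed $n$ and $m$, the logarithmic barrier therefore has parameter $O(T)$, and its Hessian is block tridiagonal up to a term of bounded rank. A Newton step costs $O(T)$ operations. Starting from a centered point, the path-following method \cite{nn} divides the duality gap by $\eta\ge2$ in $O(T^{1.5}\log\eta)$ operations. The bound in \cite{ahk}, for a different ambiguity set that permits correlated reference noise, is $O(T^{3.5}\log T)$. Algorithm \ref{algo} gives the full procedure.

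\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\State \textbf{Input:} $\hat x_0$, $\Sigma_0$, $(A_t,C_t,Q_t,R_t)_{t=1}^T$, and the radius $\varepsilon$
\State \textbf{Offline:} Solve \eqref{eq:chain} and store the gains $M_t^\top K_t^{-1}$
\For{$t=1,\dots,T$}
\State \textbf{Prediction:} $\hat x_t^-=A_t\hat x_{t-1}$
\State \textbf{Update:} Read $\bar y_t$ and output $\hat x_t=\hat x_t^-+M_t^\top K_t^{-1}(\bar y_t-C_t\hat x_t^-)$
\EndFor
\end{algorithmic}
\caption{Minimax Kalman filter over the full bicausal ball}\label{algo}
\end{algorithm}

\section{Examples}\label{sec:example}
\subsection{Correlated noise}\label{sec:corr}
In \cite{sha,nguyen,han,ahk}, the minimax value is the MMSE of a Gaussian law in the ambiguity set. This fails for the full bicausal ball, even approximately. Let $\cA$ be the class of laws under which $\E[\bar z_t\,|\,\bar z_{0:t-1}]$ is affine for every $t\geq 1$. It contains all Gaussian laws and all laws with the conditional moment structure of \cite{ahk}.

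\begin{proposition}\label{prop:fail}
Let $n=m=1$ and $H=I_d$.
\begin{enumerate}
\item[(i)] Let $T=3$, $\varepsilon=1/4$, and $g>0$. Let $x_0,x_1,y_1,x_2,\nu_1,\nu_2,\nu_3$ be independent standard normal variables, and put
\[
y_2=gx_0+\nu_1,\qquad y_3=gx_1+\nu_2,\qquad x_3=gy_1+\nu_3.
\]
Then $V_{bc}\ge g^2/6$, while $\mmse(\barp)\le41$ for every $\barp\in\cB_\varepsilon\cap\cA$.
\item[(ii)] Let $T=2$ and $\varepsilon=13$. Let $x_0,x_1,y_1,y_2,\nu$ be independent standard normal variables, and put $x_2=y_1+\nu$. Then $V_{bc}=27$, and $\mmse(\barp)<27$ for every $\barp\in\cB_\varepsilon$.
\end{enumerate}
\end{proposition}

Both references are nondegenerate. They have the form \eqref{state}-\eqref{measure} with $A_t=C_t=0$ and correlated noises, so the costs on paths and on noises coincide.

In (i), the adversary would like to blur $y_1$ and still generate $\bar x_3\approx gy_1$. Bicausality forces it to record $y_1$ in $(\bar x_0,\bar x_1,\bar y_1)$. An affine record leaves no room for this, since the two hidden coordinates are needed to generate $\bar y_2$ and $\bar y_3$, which the filter sees. The nonlinear record behind Lemma \ref{lem:hide} has no such limit.

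\subsection{Anticipating adversaries}
We next bound what the adversary gains from seeing the future.

\begin{proposition}\label{prop:two}
For every Gaussian reference, every $H\succ0$, and every minimax filter $f^G$ for \eqref{eq:minimax},
\[
V_{bc}\le V_{ot}\le\sup_{\barp\in\cV_\varepsilon}J(f^G,\barp)\le2V_{bc}.
\]
The supremum of $V_{ot}/V_{bc}$ over all radii and all models \eqref{state}-\eqref{measure} with $n=m=1$, $T=2$, and $H=I_d$ equals $2$.
\end{proposition}

In particular, Algorithm \ref{algo} is within a factor of two of the best measurable filter over the classical ball, for every horizon and radius.

\begin{thebibliography}{99}

\bibitem{ahk} Acciaio, B., Hou, S., and Kolleck, E. (2026). Distributionally robust Kalman filter under adapted Wasserstein ambiguity. arXiv:2612.42931.

\bibitem{backhoff} Backhoff-Veraguas, J., Beiglb\"ock, M., Lin, Y., and Zalashko, A. (2017). Causal transport in discrete time and applications. \emph{SIAM Journal on Optimization}, 27(4):2528--2562.

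\bibitem{bartl} Bartl, D. and Wiesel, J. (2023). Sensitivity of multiperiod optimization problems with respect to the adapted Wasserstein distance. \emph{SIAM Journal on Financial Mathematics}, 14(2):704--720.

\bibitem{doyle} Doyle, J., Zhou, K., Glover, K., and Bodenheimer, B. (1994). Mixed $H_2$ and $H_\infty$ performance objectives II: Optimal control. \emph{IEEE Transactions on Automatic Control}, 39(8):1575--1587.

\bibitem{gelbrich} Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Mathematische Nachrichten}, 147:185--203.

\bibitem{gw} Gunasingam, M. and Wong, T.-K.~L. (2026). Adapted optimal transport between filtered Gaussian processes. arXiv:2604.22159.

\bibitem{han} Han, B. (2025). Distributionally robust Kalman filtering with volatility uncertainty. arXiv:2302.05993, version of May 2025.

\bibitem{hassibi} Hassibi, B., Sayed, A.~H., and Kailath, T. (1999). \emph{Indefinite-Quadratic Estimation and Control}. SIAM.

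\bibitem{jiang} Jiang, Y. (2024). Duality of causal distributionally robust optimization. arXiv:2401.16556.

\bibitem{kargin} Kargin, T., Hajar, J., Malik, V., and Hassibi, B. (2024). Distributionally robust Kalman filtering over finite and infinite horizon. arXiv:2407.18837.

\bibitem{khargonekar} Khargonekar, P.~P., Rotea, M.~A., and Baeyens, E. (1996). Mixed $H_2/H_\infty$ filtering. \emph{International Journal of Robust and Nonlinear Control}, 6(4):313--330.

\bibitem{lassalle} Lassalle, R. (2013). Causal transference plans and their Monge-Kantorovich problems. arXiv:1303.6925.

\bibitem{levy} Levy, B.~C. and Nikoukhah, R. (2013). Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance. \emph{IEEE Transactions on Automatic Control}, 58(3):682--695.

\bibitem{lotidis} Lotidis, K., Bambos, N., Blanchet, J., and Li, J. (2023). Wasserstein distributionally robust linear-quadratic estimation under martingale constraints. In \emph{International Conference on Artificial Intelligence and Statistics}.

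\bibitem{luenberger} Luenberger, D.~G. (1969). \emph{Optimization by Vector Space Methods}. Wiley.

\bibitem{more} Mor\'e, J.~J. and Sorensen, D.~C. (1983). Computing a trust region step. \emph{SIAM Journal on Scientific and Statistical Computing}, 4(3):553--572.

\bibitem{nn} Nesterov, Y. and Nemirovskii, A. (1994). \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.

\bibitem{nguyen} Nguyen, V.~A., Shafieezadeh-Abadeh, S., Kuhn, D., and Mohajerin Esfahani, P. (2023). Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization. \emph{Mathematics of Operations Research}, 48(1):1--37.

\bibitem{sha} Shafieezadeh-Abadeh, S., Nguyen, V.~A., Kuhn, D., and Mohajerin Esfahani, P. (2018). Wasserstein distributionally robust Kalman filtering. \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem{sion} Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1):171--176.

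\end{thebibliography}

\appendix
\section{Proofs of results}\label{sec:proofs}
Call a filtration $(\cF_t)_{t=0}^T$ \emph{admissible} if $z$ is adapted to it and $\xi_{t+1:T}$ is independent of $\cF_t$ for each $t<T$. Under a causal coupling, $\sigma(z_{0:t},\bar z_{0:t})$ is admissible. So is $\sigma(\zeta,z_{0:t})$ when $\zeta$ is independent of $z$. A law $\barp\in\cB_\varepsilon$ is always coupled with $\p$ by an optimal bicausal plan.

\subsection{Proof of Lemma \ref{lem:hide}}
\begin{proof}
For each $t$, let $\psi_t$ be a Borel isomorphism from the Euclidean space containing $z_t$ onto $(0,1)$. Fix $\delta>0$. Obtain $\bar z$ from $\tilde z$ by replacing the first coordinate $\tilde x_{t,1}$ of each state with
\[
\bar x_{t,1}:=\delta\big(\lfloor\tilde x_{t,1}/\delta\rfloor+\psi_t(z_t)\big),\qquad t=0,\dots,T.
\]
Since $\bar z_{0:t}$ is a function of $(\zeta,z_{0:t})$, the coupling $(z,\bar z)$ is causal. The fractional part of $\bar x_{t,1}/\delta$ determines $z_t$. Hence $z_{0:t}$ is a function of $\bar z_{0:t}$, and the coupling is bicausal. As $\|\bar z-\tilde z\|\le\delta\sqrt{T+1}$, the law $\barp$ of $\bar z$ lies in $\cB_\varepsilon$ for small $\delta$.

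The measurements have not changed. Therefore, for every $f\in\cL$,
\[
\sqrt{J(f,\tilde\p)}\le\sqrt{J(f,\barp)}+\delta\sqrt T.
\]
Take the infimum over $f$ and let $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}[Proof of (i)]
Let $\cX$ be the compact convex set of matrices
\[
\Xi=\begin{pmatrix}I_r&U^\top\\U&W\end{pmatrix}\succeq0
\]
such that $U\in\R^{d\times r}$ is block lower triangular and $\tr[HW]\le\varepsilon$. Put
\[
\phi(G,\Xi):=\tr\big[E_G(L,\,I_d)\,\Xi\,(L,\,I_d)^\top E_G^\top\big],\qquad\Phi(\Xi):=\inf_G\phi(G,\Xi).
\]

\emph{Upper bound.} Suppose $u$ is adapted to an admissible filtration and $\E[u^\top Hu]\le\varepsilon$. Then $\E[u_t\xi_k^\top]=0$ for $k>t$. So the second moment matrix $\Xi$ of $(\xi,u)$ lies in $\cX$, and
\begin{equation}\label{eq:moment}
\Ln{E_G(z-\mu+u)}^2=\phi(G,\Xi).
\end{equation}
Taking $u=\bar z-z$ gives $\sup_{\cB_\varepsilon}J(f^G,\cdot)\le\max_\cX\phi(G,\cdot)$.

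\emph{Lower bound.} Let $\Xi\in\cX$, and let $\zeta\sim N(0,W-UU^\top)$ be independent of $z$. With $u=U\xi+\zeta$, the second moment matrix of $(\xi,u)$ is $\Xi$. The path $z+u$ is Gaussian with mean $\mu$, so its MMSE is $\Phi(\Xi)$. If $\tr[HW]<\varepsilon$, Lemma \ref{lem:hide} gives
\begin{equation}\label{eq:lower}
\Phi(\Xi)\le\sup_{\barp\in\cB_\varepsilon}\mmse(\barp).
\end{equation}
For general $\Xi\in\cX$, apply this to $\Xi_\theta=\theta\Xi+(1-\theta)\diag(I_r,0)$ with $0<\theta<1$. Since $\Phi(\Xi_\theta)\ge\theta\Phi(\Xi)$, letting $\theta\uparrow1$ proves \eqref{eq:lower} on all of $\cX$.

\emph{Equality.} The two bounds and weak duality give
\[
\max_{\cX}\Phi\le\sup_{\cB_\varepsilon}\mmse\le V_{bc}\le\inf_G\sup_{\cB_\varepsilon}J(f^G,\cdot)\le\inf_G\max_\cX\phi(G,\cdot).
\]
The first maximum exists because $\Phi$ is upper semicontinuous. The function $\phi$ is continuous, convex in $G$, and linear in $\Xi$, and $\cX$ is compact and convex. By Sion's theorem \cite{sion}, the two ends are equal.

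For small $\beta>0$, the matrix $\Xi_\circ=\diag(I_r,\beta I_d)$ is positive definite and satisfies the budget constraint strictly. As $\phi(G,\Xi_\circ)\ge\beta\|G\|_F^2$, the last infimum is attained. This proves \eqref{eq:duality}.

Finally, fix $G$. Maximizing $\phi(G,\cdot)$ over $\cX$ is an SDP with Slater point $\Xi_\circ$. Use the multiplier $\Lambda$ for the upper left block, $\Omega$ for the triangularity of $U$, and $\lambda\ge0$ for the budget. Strong duality gives
\[
\max_\cX\phi(G,\cdot)=\min\Big\{\lambda\varepsilon+\tr[\Lambda]:\begin{pmatrix}\Lambda&\Omega^\top\\\Omega&\lambda H\end{pmatrix}\succeq(L,\,I_d)^\top E_G^\top E_G(L,\,I_d)\Big\}.
\]
The matrix inequality already forces $\lambda\geq0$. A Schur complement yields \eqref{eq:sdp}, and the upper bound shows that each optimal $G$ gives a minimax filter.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: a quadratic identity.} This step holds for any Gaussian reference and any $G$. Fix an admissible filtration, and let $\cH$ be the Hilbert space of square-integrable adapted paths. Put
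\[
q(u):=\Ln{E_G(z-\mu+u)}^2,\qquad D:=E_G^\top E_G.
\]
Since $E_GE_G^\top=I_{nT}+GG^\top$, the largest eigenvalue of $D$ is $1+\|G\|^2$. The condition $\nabla q(u_*)=2\lambda u_*$ in $\cH$ reads
\begin{equation}\label{eq:foc}
\lambda u_{*,t}=\E\big[(D(z-\mu+u_*))_t\,\big|\,\cF_t\big],\qquad t=0,\dots,T.
\end{equation}
If it holds, expanding $q$ around $u_*$ gives, for every $u\in\cH$,
\begin{equation}\label{eq:trust}
q(u_*)-q(u)=\lambda\big(\Ln{u_*}^2-\Ln{u}^2\big)+\lambda\Ln{u-u_*}^2-\Ln{E_G(u-u_*)}^2.
\end{equation}

\emph{Step 2: a strict bound on the multiplier.} Let $G$ be optimal in \eqref{eq:sdp} and let $\Xi$ maximize $\Phi$. Then $\phi(G,\Xi)=V_{bc}$. Construct $u_*=U\xi+\zeta$ from $\Xi$ as above, and take $\cF_t=\sigma(\zeta,z_{0:t})$. By \eqref{eq:moment}, $u_*$ maximizes $q$ on the ball $\Ln{u}^2\le\varepsilon$. A convex quadratic function with nonzero quadratic part has no interior maximum. So $\Ln{u_*}^2=\varepsilon$, and \eqref{eq:foc} holds for some $\lambda$.

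If $h\in\cH$ is not orthogonal to $u_*$, the line through $u_*$ with direction $h$ meets the sphere at a second point. At that point, \eqref{eq:trust} gives $\Ln{E_Gh}^2\le\lambda\Ln{h}^2$. By continuity this holds for all $h$. Taking $h$ deterministic shows that $\lambda\ge1+\|G\|^2$.

Suppose that equality holds. Choose a deterministic $h\ne0$ with $Dh=\lambda h$, and let $t$ be the first time with $h_t\ne0$. For each scalar $\eta\in L^2(\cF_t)$, the path $\eta h$ is adapted. Pairing \eqref{eq:foc} with $\eta h$ and using $Dh=\lambda h$, we find
\begin{equation}\label{eq:orth}
\E[\eta\,h^\top(z-\mu)]=0.
\end{equation}
If $G=0$, we may choose $h$ supported on the coordinates of $x_T$. Then $\eta=h^\top(z-\mu)$ contradicts the nondegeneracy of $\p$.

If $G\ne0$, then $\lambda>1$. Write $a_{0:T}$ and $b_{1:T}$ for the state and measurement parts of $h$. The state rows of $Dh=\lambda h$ give
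\[
a_0=0,\qquad(\lambda-1)a_{1:T}=-Gb_{1:T}.
\]
Hence $t\ge1$. Also $b_t\ne0$, since otherwise the triangularity of $G$ would give $a_t=0$. The noise $v_t$ is independent of all states and all other measurements. So for $\eta=b_t^\top v_t$, the left side of \eqref{eq:orth} equals $b_t^\top R_tb_t>0$. This contradiction proves
\[
\lambda>1+\|G\|^2.
\]

\emph{Step 3: the worst perturbation is unique.} By \eqref{eq:trust}, $u_*$ is now the only maximizer of $q$ on the ball. By \eqref{eq:moment}, $U\xi-\zeta$ is also a maximizer, so $\zeta=0$. Since $u_*=U\xi$ is linear in $\xi$, condition \eqref{eq:foc} holds in every admissible filtration. Using \eqref{eq:trust} again, we obtain, for any $u$ adapted to any admissible filtration,
\begin{equation}\label{eq:unique}
\Ln{u}^2\le\varepsilon\ \text{ and }\ q(u)\ge V_{bc}\quad\Longrightarrow\quad u=U\xi.
\end{equation}

\emph{Step 4: its coupling is bicausal.} Let $\bar z=z+U\xi$. Then $\bar z_{0:t}$ is an affine function of $z_{0:t}$. We prove the converse by induction on $t$. The state rows of \eqref{eq:foc} give
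\begin{equation}\label{eq:xrow}
\bar x_0=x_0,\qquad\lambda(\bar x_t-x_t)=\bar x_t-f^G_t(\bar y_{1:t})\quad(t\geq 1).
\end{equation}
So $x_t$ is an affine function of $\bar z_{0:t}$, and it remains to recover $v_t$.

Regard $\bar z$ as an affine function of the independent vectors $x_{0:T},v_1,\dots,v_T$. The coefficient of $v_t$ in $\bar z_{0:t-1}$ is zero. Let $\Upsilon$ be its coefficient in $\bar z_{t:T}$. Let $\Upsilon_0$ be its coefficient in $z_{t:T}$, which is the coordinate embedding of $y_t$. Multiply the equations \eqref{eq:foc} for times $t,\dots,T$ by $v_t^\top R_t^{-1}$ and take expectations. This gives
\[
\lambda(\Upsilon-\Upsilon_0)=D_{\ge t}\Upsilon,
\]
where $D_{\ge t}$ is the principal submatrix of $D$ for these times. Since $D_{\ge t}\prec\lambda I$, the coefficient of $v_t$ in $\bar y_t$ is
\[
\Upsilon_0^\top\Upsilon=\lambda\Upsilon_0^\top(\lambda I-D_{\ge t})^{-1}\Upsilon_0\succ0.
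\]
The rest of $\bar y_t$ depends only on $x_{0:t}$ and $v_{1:t-1}$, which have already been recovered. Thus $v_t$, and hence $y_t$, is an affine function of $\bar z_{0:t}$.

It follows that $(z,\bar z)$ is bicausal and that the law $\barp_*$ of $\bar z$ is a nondegenerate Gaussian law in $\cB_\varepsilon$. Its MMSE is $\Phi(\Xi)=V_{bc}$. Any least favorable $\barp$ satisfies $J(f^G,\barp)\ge V_{bc}$, so $\barp=\barp_*$ by \eqref{eq:unique}. Any minimax filter $f$ satisfies $J(f,\barp_*)\le V_{bc}=\mmse(\barp_*)$, so it is the conditional mean under $\barp_*$. This determines $f$ Lebesgue almost everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kalman}}
\begin{proof}
\emph{Step 1: properties of an optimizer.} The origin is feasible in \eqref{eq:chain}. The constraints bound each $B_t$, and $0\preceq\Sigma_t\preceq P_t$ bounds $\Sigma_t$ by induction. Then $\Theta_t\succeq0$ bounds $X_t$ and $Y_t$. So the maximum $F_*$ is attained. The ordinary Kalman covariances, with $X_t,Y_t,B_t$ zero, are feasible and give $F>\varepsilon$. Hence every optimizer has $s>0$.

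The constraint $\Psi_t\succeq0$ implies $\Sigma_t\preceq P_t-M_t^\top K_t^+M_t$. We claim that at an optimizer
\begin{equation}\label{eq:riccati}
\Sigma_t=P_t-M_t^\top K_t^+M_t.
\end{equation}
Otherwise, raise $\Sigma_t$ to the right side and keep all other variables fixed. This preserves $\Psi_t\succeq0$. If $t<T$, it adds some $\Delta\succeq0$ to $P_{t+1}$. It therefore adds $\diag(\Delta,0,0)$ to $\Theta_{t+1}$ and $(I_n,\,C_{t+1}^\top)^\top\Delta\,(I_n,\,C_{t+1}^\top)$ to $\Psi_{t+1}$. The new point is feasible and has a larger objective, a contradiction.

\emph{Step 2: $V_{bc}\le F_*$.} Let $\cD$ be the convex set defined by all constraints in \eqref{eq:chain} except $\Psi_t\succeq0$. The objective $F=s+\alpha+2\sqrt{s\alpha}$ is concave on $\cD$. At the origin, $\Psi_t\succ0$ for all $t$, because $P_t\succeq Q_t\succ0$ and $R_t\succ0$. Under this Slater condition, Lagrange duality \cite[Section 8.6]{luenberger} gives matrices $Z_t\succeq0$ such that
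\begin{equation}\label{eq:lagrange}
F+\sum_{t=1}^T\tr[Z_t\Psi_t]\le F_*\quad\text{on }\cD.
\end{equation}
By a generalized Schur complement, there are $\Gamma_t\in\R^{n\times m}$ and $Z_t',Z_t''\succeq0$ with
\[
Z_t=(I_n,\,-\Gamma_t)^\top Z_t'\,(I_n,\,-\Gamma_t)+\diag(0,Z_t'').
\]
Let $f$ be the filter defined from $\hat x_0$ by
\begin{equation}\label{eq:observer}
\hat x_t=A_t\hat x_{t-1}+\Gamma_ti_t,\qquad i_t:=\bar y_t-C_tA_t\hat x_{t-1}.
\end{equation}

Take any $\barp\in\cB_\varepsilon$, and put
\[
a_t=\bar x_t-x_t,\qquad b_t=\bar y_t-y_t,\qquad e_t=x_t-\hat x_t,\qquad p_t=x_t-A_t\hat x_{t-1}.
\]
These vectors are square-integrable and satisfy
\begin{equation}\label{eq:errors}
p_t=A_te_{t-1}+w_t,\qquad i_t=C_tp_t+v_t+b_t,\qquad e_t=p_t-\Gamma_ti_t.
\end{equation}
Consider the point
\[
\Sigma_t=\E[e_te_t^\top],\quad X_t=\E[b_tp_t^\top],\quad Y_t=\E[b_tv_t^\top],\quad B_t=\E[b_tb_t^\top].
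\]
By causality, $(w_t,v_t)$ is independent of $e_{t-1}$. Hence $\Theta_t$ is the second moment matrix of $(p_t,v_t,b_t)$. The budget gives $\sum_t\E\|a_t\|^2\le\alpha$, so the point lies in $\cD$.

Moreover, $\Psi_t+\diag(\Sigma_t,0)$ is the second moment matrix of $(p_t,i_t)$. The last identity in \eqref{eq:errors} then gives $(I_n,\,-\Gamma_t)\Psi_t(I_n,\,-\Gamma_t)^\top=0$, so that
\[
\tr[Z_t\Psi_t]=\tr[Z_t''K_t]\ge0.
\]
By Minkowski's inequality and \eqref{eq:lagrange},
\[
J(f,\barp)=\sum_{t=1}^T\E\|e_t+a_t\|^2\le(\sqrt s+\sqrt\alpha)^2\le F_*.
\]

\emph{Step 3: the saddle point.} Now let the variables be any optimizer of \eqref{eq:chain}. Since $\Theta_t\succeq0$, we can take independent vectors
\[
\zeta_t\sim N\big(0,\;B_t-X_tP_t^{-1}X_t^\top-Y_tR_t^{-1}Y_t^\top\big),
\]
jointly independent of $z$. Use \eqref{eq:observer} with the new gains $\Gamma_t=M_t^\top K_t^+$. Define $\bar z$ recursively by $\bar x_0=x_0$ and
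\[
b_t=X_tP_t^{-1}p_t+Y_tR_t^{-1}v_t+\zeta_t,\qquad\bar y_t=y_t+b_t,\qquad\bar x_t=x_t+\kappa e_t.
\]
All these vectors are jointly Gaussian, and \eqref{eq:errors} holds.

We claim that $e_t\sim N(0,\Sigma_t)$ is independent of $\bar y_{1:t}$. This is clear for $t=0$. If it holds at $t-1$, then $(p_t,v_t,b_t)\sim N(0,\Theta_t)$ is independent of $\bar y_{1:t-1}$. Hence $i_t$ has covariance $K_t$, and $\Gamma_ti_t=\E[p_t\,|\,i_t]$. It follows that $e_t$ is independent of $(\bar y_{1:t-1},i_t)$ and has covariance \eqref{eq:riccati}. This proves the claim.

Since $\bar x_t=\hat x_t+(1+\kappa)e_t$, we have $\E[\bar x_t\,|\,\bar y_{1:t}]=\hat x_t$, and the MMSE of $\bar z$ is $(1+\kappa)^2s=F_*$. The perturbation $u=\bar z-z$ is adapted to an admissible filtration, and
\[
\Ln{u}^2=\kappa^2s+\sum_t\tr[B_t]=\varepsilon.
\]
The reference satisfies the assumptions of Theorem \ref{thm:minimax}(ii). With $G$, $U$, and $q$ from its proof, we have $q(u)\ge F_*\ge V_{bc}$. So \eqref{eq:unique} gives $u=U\xi$. Consequently $F_*=V_{bc}$ and $\bar z\sim\barp_*$.

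As $\bar z$ is a function of $z$, we have $\E[\zeta_t\zeta_t^\top]=\E[\bar y_t\zeta_t^\top]=0$, which proves \eqref{eq:worst}. The matrices $K_t$ and $(1+\kappa)^2\Sigma_t$ are conditional covariances under the nondegenerate law $\barp_*$, so they are positive definite. Equation \eqref{eq:xrow} reads $\lambda\kappa e_t=(1+\kappa)e_t$, so $\kappa>0$. Finally, \eqref{eq:filter} and $f^G$ are both affine versions of the conditional mean under $\barp_*$. They coincide everywhere, and hence \eqref{eq:filter} is minimax.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fail}}
\begin{proof}[Proof of (i)]
Add an independent $N(0,1/5)$ variable to $y_1$, and leave the other coordinates unchanged. The cost is $1/5<\varepsilon$. The conditional variance of $x_3$ given the three measurements becomes $1+g^2/6$. By Lemma \ref{lem:hide}, $V_{bc}\ge g^2/6$.

Now let $\barp\in\cB_\varepsilon\cap\cA$. Write $\omega=(x_0,x_1,y_1)$ and $\chi=(y_2,y_3,x_3)=g\omega+\nu$, and let $\bar\omega,\bar\chi$ be the same coordinates of $\bar z$. Bicausality gives
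\[
\E[\chi\,|\,\omega,\bar\omega]=g\omega,\qquad\E[\bar\chi\,|\,\omega,\bar\omega]=\E[\bar\chi\,|\,\bar\omega].
\]
By Jensen's inequality,
\begin{equation}\label{eq:close}
\Ln{g\omega-\E[\bar\chi\,|\,\bar\omega]}\le\Ln{\chi-\bar\chi}\le1/2.
\end{equation}
Since $\barp\in\cA$, the tower property shows that $\E[\bar\chi\,|\,\bar\omega]$ is affine in $\bar\omega$.

Let $S$ and $\bar S$ be the orthogonal projections in $L^2$ onto the spans of $(1,\omega)$ and $(1,\bar\omega)$. The four variables $(1,\omega)$ are orthonormal, and $\bar S$ has rank at most four. Using the Hilbert-Schmidt norm and \eqref{eq:close},
\[
\|(I-S)\bar S\|_{HS}^2=\operatorname{rank}\bar S-\tr[S\bar S]\le4-\tr[S\bar S]=\sum_{j=1}^3\Ln{(I-\bar S)\omega_j}^2\le\frac1{4g^2}.
\]
Write $\bar y_1=c_0+\theta^\top\omega+\rho$ with $\rho=(I-S)\bar y_1$. As $\Ln{\bar y_1}\le3/2$, we get $\Ln{\rho}\le3/(4g)$. As $\Ln{S(\bar y_1-y_1)}\le1/2$, the vector $\theta$ is within $1/2$ of $(0,0,1)$. Thus $\theta_3\ge1/2$ and $\|\theta\|\le3/2$.

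Choose $f_1=f_2=0$ and
\[
f_3(\bar y_{1:3})=\big(g(\bar y_1-c_0)-\theta_1\bar y_2-\theta_2\bar y_3\big)/\theta_3.
\]
Then
\[
\theta_3(\bar x_3-f_3)=\theta^\top(\bar\chi-\chi)+\theta^\top\nu-g\rho.
\]
The $L^2$ norm of the right side is at most $3/4+3/2+3/4=3$. So the mean square error at time $3$ is at most $36$. The errors at times $1$ and $2$ are at most $9/4$ each, and the total is below $41$.
\end{proof}

\begin{proof}[Proof of (ii)]
Define $u_*$ by
\[
z+u_*=\big(x_0,\ (3x_1,\,0),\ (3x_2,\,y_2)\big).
\]
It is adapted and linear in $z$, and $\Ln{u_*}^2=4+1+8=13$. The Gaussian path $z+u_*$ has MMSE $9+18=27$. Applying \eqref{eq:lower} to the second moment matrix of $(\xi,u_*)$ gives $V_{bc}\ge27$.

Let $f^G_1=0$ and $f^G_2=\bar y_1/2$. Then $q(u_*)=27$ and
\[
D(z+u_*)=\big(0,\ (3x_1,\,-\tfrac32x_2),\ (3x_2,\,0)\big).
\]
In any admissible filtration, $\E[x_2\,|\,\cF_1]=y_1$. So \eqref{eq:foc} holds with $\lambda=3/2$, which exceeds $1+\|G\|^2=5/4$. By \eqref{eq:trust}, $J(f^G,\barp)\le27$ on $\cB_\varepsilon$, and equality requires $\bar z=z+u_*$. This coupling is not bicausal: given $\bar z_{0:1}=(x_0,3x_1,0)$, the variables $y_1$ and $\bar x_2$ have covariance $3$. Hence $V_{bc}=27$, and $\mmse(\barp)\le J(f^G,\barp)<27$ throughout the ball.
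\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}
\begin{proof}
The first two inequalities follow from $\cB_\varepsilon\subset\cV_\varepsilon$ and the definition of $V_{ot}$. Put $\beta=\|E_GL\|_F$ and $\gamma=\|E_GH^{-1/2}\|$. A deterministic translation is bicausal, and the worst translation of cost $\varepsilon$ gives $\beta^2+\varepsilon\gamma^2\le V_{bc}$. For $\barp\in\cV_\varepsilon$, Minkowski's inequality yields
\[
J(f^G,\barp)\le(\beta+\sqrt\varepsilon\,\gamma)^2\le2(\beta^2+\varepsilon\gamma^2)\le2V_{bc}.
\]

For sharpness, let $g>1$, $\varepsilon=g^{-2}$, $\hat x_0=0$, and
\[
A_1=C_2=0,\qquad A_2=g,\qquad R_1=g^{-4},\qquad \Sigma_0=Q_1=Q_2=R_2=C_1=1.
\]
Write $a_t=\bar x_t-x_t$ and $b_t=\bar y_t-y_t$. The filter $f_1=\bar y_1$, $f_2=g\bar y_1$ has errors
\[
a_1-v_1-b_1\qquad\text{and}\qquad(w_2-gb_1)+(a_2-gv_1).
\]
Under a causal coupling of cost at most $\varepsilon$, the variable $b_1$ is independent of $w_2$, so $\Ln{w_2-gb_1}^2\le2$. The remaining terms have $L^2$ norm $O(1/g)$, uniformly over the ball. Hence $V_{bc}\le2+O(1/g)$.

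On the other hand, set $\bar y_1=y_1-w_2/g$ and leave all other coordinates unchanged. This costs $\varepsilon$, so the resulting Gaussian law lies in $\cV_\varepsilon$. The variances of $x_2$ and $g\bar y_1$ are $g^2+1$ and $g^2+1+g^{-2}$, and their covariance is $g^2-1$. The measurement $y_2$ is independent of this pair. Therefore
\[
V_{ot}\ge g^2+1-\frac{(g^2-1)^2}{g^2+1}=\frac{4g^2}{g^2+1}.
\]
Letting $g\to\infty$ shows that $V_{ot}/V_{bc}\to2$.
\end{proof}

\end{document}
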